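\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openproblem}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fat}{\mathrm{fat}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\sink}{\mathrm{sink}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}

\title{Adversarially Robust Regression Requires\\ Exponential Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary classes of VC dimension $d$ are now known to have sample compression schemes of size polynomial in $d$. We show that this fails for adversarially robust regression. For every $k$ we construct a finite class of $[0,1]$-valued functions on a Euclidean space with three properties: (1) its fat-shattering dimension is $O(\gamma^{-2}\log(k/\gamma))$ at all scales $\gamma$ down to any prescribed $\gamma_0>0$; (2) without perturbations, it has an exact compression scheme that retains one example; (3) under perturbations in Euclidean unit balls, every scheme with uniform error below $1/2$ has size greater than $k$. The reconstruction function is unrestricted. Thus robust compression can require size exponential in the fat-shattering dimension, and the exponential dependence in the schemes of Attias and Hanneke is unavoidable. In particular, the reductions to binary compression that Attias, Hanneke and Ramaswami sought for regression and for robust classification have no common extension.
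\end{abstract}

\section{Introduction}

A sample compression scheme replaces a training set by a few of its examples and a few bits, from which all the training labels can be recovered \citep{LW86}. The central question is whether the size of such a scheme is governed by the dimension that governs learning. For binary classes of VC dimension $d$, Floyd and Warmuth \citep{FW95} conjectured that size $O(d)$ suffices. Moran and Yehudayoff \citep{MY16} achieved size $2^{O(d)}$, with the exponential coming from the dual VC dimension. Cai et al.\ \citep{Cai26} recently removed the dual dimension and obtained $O(d^2\log^2 d)$. Later work, surveyed in \citep{HS26proper}, reduced this to $O(d^2)$.

The method of Moran and Yehudayoff has been extended to regression \citep{HKS19}, to adversarially robust classification \citep{MHS19}, and to adversarially robust regression \citep{AH23}. Each extension pays for a dual dimension, and so has exponential size in the worst case. Attias, Hanneke and Ramaswami \citep{AHR24} proposed to reduce such problems to binary compression, so that progress on the binary problem would carry over. Writing $f(d)$ for a bound valid for binary classes, they asked whether roughly $f(d)$ also suffices for regression, with $d$ the fat-shattering dimension, and whether $O(f(d))$ suffices in the presence of adversarial perturbations. Now that $f$ is polynomial, one might expect the dual dimension to be an artifact in all these settings.

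We prove that it is not an artifact in robust regression. To our knowledge, this is the first superpolynomial lower bound for unrestricted compression schemes in a setting where a finite dimension guarantees a scheme of bounded size.

\subsection{Our Results}

\paragraph{An exponential lower bound (Section~\ref{sec:main}).}
Fix $\epsilon\in(0,1/2)$ and any constant $c\in(0,1]$.
\begin{itemize}
\item For every large $d$ there is a finite class $\cF$ with $\fat_{c\epsilon}(\cF)\le d$ for which every $\epsilon$-approximate robust compression scheme has size $2^{\Omega(d)}$ (Corollary~\ref{cor:exp}). The perturbation sets are Euclidean unit balls, and the hard samples use only the labels $0$ and $1$. Hence no reduction to binary compression with polynomial overhead exists.
\item The same class has an exact non-robust scheme of size one. So, for real-valued classes, the cost of robustness is not polynomially bounded in the non-robust compression size and the dimension together.
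\item The class can be chosen to defeat any prescribed number of side information bits, and its dimension bound holds down to any prescribed positive scale (Theorem~\ref{thm:main}).
\end{itemize}
The proof uses both real values and perturbations. It does not settle the sample compression conjecture, nor either of the two questions of \citep{AHR24} above taken alone. It refutes their common generalization, and also the real-valued version of the second.

\paragraph{The construction (Sections~\ref{sec:chambers}--\ref{sec:closure}).}
\begin{itemize}
\item The hard samples correspond to the maximal cliques of a finite graph. Any $k$ vertices of one clique lie in many others, so $k$ examples cannot identify a sample. Yet all small induced subgraphs are chordal, and thus have a tree structure.
\item A concept is evaluated by carrying a short state, one vertex and one integer, along this tree. The state suffices to put samples that share $k$ vertices in conflict. Since it has only $O(k^2)$ values at each edge of the tree, it produces few patterns.
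\item The graph has long cycles, so there is no global tree. We evaluate each concept in a random local subgraph and take the expectation. This is where real values enter.
\end{itemize}

\subsection{Other Related Work}

The robust regression schemes of Attias and Hanneke \citep{AH23} have size roughly the product of the primal and dual fat-shattering dimensions. At fixed accuracy, the dual dimension is at most exponential in the primal dimension at a proportionally smaller scale \citep{KS23}. Our bound shows that this dependence has the right form. For recent work on non-robust real-valued compression, see \citep{Aiyer26} for uniform error and \citep{ZYW26} for average squared loss.

Lower bounds for compression have mostly been of two kinds. The first shows that no bounded scheme exists, as for partial concept classes \citep{AHHM21}, multiclass learning with infinitely many labels \citep{Pab24}, list learning \citep{HMW24}, and a robustly learnable class of infinite VC dimension \citep{AHR24}. The second restricts the scheme, for example to be stable \citep{HS26rtd} or proper. The closest result to ours is the exponential lower bound of Hanneke and Shaeiri \citep{HS26proper} for proper schemes, which matches an upper bound of Chernikov \citep{Che26}. Like them, we use samples of fixed size whose small subsets are highly ambiguous. Our one-vertex state resembles their device of letting exactly one example reject each wrong concept. Their hard samples are labeled zero throughout, so an improper scheme compresses them trivially.

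Our graph comes from Otto's highly acyclic finite groups \citep{Otto12}, developed for finite model theory. Digraphs with the properties in Lemma~\ref{lem:positions} were constructed by Anbalagan et al.\ \citep{Anb15}; we include a short proof. Choosing a random cutoff to avoid boundary effects, as in Section~\ref{sec:closure}, is a form of the shifting technique \citep{HM85}.

\section{Preliminaries}

Let $\cF\subseteq[0,1]^{\cX}$. A \emph{perturbation function} is a map $\cU:\cX\to2^{\cX}$ with $x\in\cU(x)$ for all $x$. A sample $(x_1,y_1),\dots,(x_n,y_n)$ is \emph{robustly realizable} if some $f\in\cF$ satisfies $f(w)=y_i$ for all $i$ and all $w\in\cU(x_i)$.

\begin{definition}[Robust Sample Compression Schemes]
A scheme consists of a compression function $\kappa$, which sends a sample to a sequence of its examples and a bit string, and a reconstruction function $\rho$, which sends this message to an arbitrary function $\cX\to\mathbb R$. Its \emph{size} is the maximum of the number of examples plus the number of bits. It is an \emph{$\epsilon$-approximate robust scheme} if, for every robustly realizable sample $S$,
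\[
|\rho(\kappa(S))(w)-y|\le\epsilon\qquad\text{for all }(x,y)\in S\text{ and }w\in\cU(x).
\]
The case $\cU(x)=\{x\}$ gives \emph{non-robust} schemes, and $\epsilon=0$ gives \emph{exact} schemes.
\end{definition}

\begin{definition}[Fat-Shattering Dimension]
Points $w_1,\dots,w_n$ are \emph{$\gamma$-shattered} by $\cF$ if there are reals $r_1,\dots,r_n$ such that for each $\xi\in\{-1,1\}^n$ some $f\in\cF$ satisfies $\xi_j(f(w_j)-r_j)\ge\gamma$ for all $j$. The largest such $n$ is denoted by $\fat_\gamma(\cF)$.
\end{definition}

All graphs are finite, and $G[V]$ is the subgraph induced on $V$. A vertex set $S$ \emph{separates} $A$ from $A'$ if it meets every path from $A$ to $A'$, including paths of length zero. A graph is \emph{chordal} if it has no induced cycle of length at least four. It is \emph{$L$-chordal} if all its induced subgraphs on at most $L$ vertices are chordal.

\begin{definition}[Clique Decompositions]
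A \emph{clique decomposition} of a graph $H$ is a tree whose nodes are labeled by cliques of $H$, called \emph{bags}, such that every clique lies in a bag and the bags containing any given vertex form a subtree. The \emph{adhesion} of a tree edge is the intersection of its two bags. A \emph{clique tree} is a clique decomposition whose bags are the maximal cliques, each occurring once.
\end{definition}

Every chordal graph has a clique tree \citep{BP93}; we allow empty adhesions when the graph is disconnected. Let $K_0,\dots,K_r$ be the bags along a path in a clique decomposition of $H$, and let $S_i=K_{i-1}\cap K_i$. We use three standard facts.
\begin{itemize}
\item[(T1)] A vertex in two of the bags belongs to every adhesion between them. In particular, $S_i\cap S_l\subseteq S_j$ for $i\le j\le l$.
\item[(T2)] $S_i$ separates $K_0\cup\dots\cup K_{i-1}$ from $K_i\cup\dots\cup K_r$.
\item[(T3)] If $S$ contains none of $S_1,\dots,S_i$, then $(K_0\cup\dots\cup K_i)\setminus S$ lies in one component of $H-S$.
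\end{itemize}
The last fact holds because consecutive cliques $K_j\setminus S$ intersect.

\section{Compression for Adversarially Robust Regression}\label{sec:main}

\begin{theorem}[Negative Result for Robust Real-Valued Compression]\label{thm:main}
Let $k\ge2$ and $b\ge0$ be integers, and let $\gamma_0\in(0,1/2]$. There are an integer $D$ and a finite class $\cF\subseteq[0,1]^{\mathbb R^D}$ with the following properties.
\begin{enumerate}
\item For every $\gamma\in[\gamma_0,1/2]$,
\[
\fat_\gamma(\cF)\le\frac{64}{\gamma^2}\ln\frac{320k}{\gamma^2}.
\]
\item $\cF$ has an exact non-robust scheme that uses at most one example and no bits.
\item Let $\cU(x)$ be the closed Euclidean unit ball around $x$. For every $\epsilon<1/2$, no $\epsilon$-approximate robust scheme for $\cF$ uses at most $k$ examples and at most $b$ bits.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:chambers}--\ref{sec:closure} develop the ingredients, and Section~\ref{sec:proof} proves the theorem.

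\begin{corollary}[Exponential Lower Bound]\label{cor:exp}
Let $\epsilon\in(0,1/2)$ and $c\in(0,1]$, and put $\gamma=c\epsilon$. For every sufficiently large $d$ there is a finite class $\cF$ with $\fat_{c\epsilon}(\cF)\le d$ and an exact non-robust scheme of size one, such that every $\epsilon$-approximate robust scheme for Euclidean unit balls has size at least
\[
\frac{\gamma^2}{320}\exp\left(\frac{\gamma^2d}{64}\right).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\gamma_0=\gamma$, and with $k=b$ equal to the integer part of the displayed number.
\end{proof}

\section{Samples with Ambiguous Subsamples}\label{sec:chambers}

From now on $k\ge2$ is fixed. The vertices of each sample will be indexed by the vertices of the following digraph, which we call \emph{positions}.

\begin{lemma}[Common Out-Neighbors without Short Cycles]\label{lem:positions}
There is a finite digraph $P$ with no directed cycle of length at most $k$, loops included, in which every set of at most $k$ vertices has a common out-neighbor.
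\end{lemma}

\begin{proof}
Let $J$ be a set of size $1+\sum_{i=1}^kk^i$. A vertex is a tuple $(v,A_1,\dots,A_k)$ with $A_i\subseteq J$, $|A_i|\le k^i$, and $v\in J\setminus\bigcup_iA_i$. It has an arc to $(v',A'_1,\dots,A'_k)$ if $v\in A'_1$ and $A_i\subseteq A'_{i+1}$ for all $i<k$. A cycle of length $j\le k$ through this vertex would give $v\in A_j$, which is excluded.

Given at most $k$ vertices, let $A'_1$ consist of their first entries, let $A'_{i+1}$ be the union of their sets $A_i$, and choose $v'\in J\setminus\bigcup_iA'_i$. This is a common out-neighbor.
\end{proof}

Put $m=|P|$. Since there are no loops, $m>k$. For each $k$-set $B\subseteq P$ fix a common out-neighbor $p(B)$; it is not in $B$.

Let $\Gamma$ be a group generated by a set $E$, and write $\Gamma_\alpha$ for the subgroup generated by $\alpha\subseteq E$. A \emph{coset cycle} of length $n\ge2$ is a cyclic sequence $(g_i,\alpha_i)_{i\in\mathbb Z_n}$, with $g_i\in\Gamma$ and $\alpha_i\subseteq E$, such that for all $i$,
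\[
g_{i+1}\in g_i\Gamma_{\alpha_i}
\qquad\text{and}\qquad
g_i\Gamma_{\alpha_{i-1}\cap\alpha_i}\cap g_{i+1}\Gamma_{\alpha_i\cap\alpha_{i+1}}=\varnothing .
\]

\begin{theorem}[Highly Acyclic Groups \citep{Otto12}]\label{thm:otto}
For every finite set $E$ and every integer $L\ge2$, there is a finite group, generated by distinct involutions indexed by $E$, that has no coset cycle of length between $2$ and $L$.
\end{theorem}

\begin{lemma}[The Graph of Chambers]\label{lem:graph}
For all $M\ge1$ and $L\ge3$ there is a nonempty finite graph $G$, with a position in $P$ assigned to each vertex, that has the following properties. Call its maximal cliques \emph{chambers}, and call the $k$-subsets of chambers \emph{faces}.
\begin{enumerate}
\item Each chamber has exactly one vertex at each position.
\item Distinct chambers share at most $k$ vertices.
\item Each face lies in at least $M$ chambers.
\item $G$ is $L$-chordal.
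\end{enumerate}
\end{lemma}

\begin{proof}
Take the group $\Gamma$ of Theorem~\ref{thm:otto} for $E=\binom Pk\times[M]$. We first record two consequences of its acyclicity.

First, $\Gamma_\alpha\cap\Gamma_\beta=\Gamma_{\alpha\cap\beta}$. Indeed, an element $h$ of the left side that is not in the right side would give the coset cycle $(1,\alpha),(h,\beta)$. Thus the family of left cosets of the subgroups $\Gamma_\alpha$ is closed under nonempty intersections.

Second, let $C_i$, $i\in\mathbb Z_n$, be left cosets of subgroups $\Gamma_{\alpha_i}$, where $3\le n\le L$, and suppose that consecutive ones intersect. Then some three consecutive ones have a common element. Otherwise any choice of $g_i\in C_{i-1}\cap C_i$ would give a coset cycle, because $g_i\Gamma_{\alpha_{i-1}\cap\alpha_i}=C_{i-1}\cap C_i$. The case $n=3$ implies that every pairwise intersecting family of these cosets has a common element: replace two members by their intersection and use induction.

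For $p\in P$, let $\alpha_p=\{(B,i)\in E:p\in B\}$. The vertices of $G$ are the pairs $(p,g\Gamma_{\alpha_p})$, and $p$ is the position of such a vertex. Two distinct vertices are adjacent if their cosets intersect. By the preceding paragraph, the maximal cliques are the sets
\[
T_g=\{(p,g\Gamma_{\alpha_p}):p\in P\},\qquad g\in\Gamma,
\]
and there is no induced cycle of length between $4$ and $L$. This gives (1) and (4). Any $k+1$ of the sets $\alpha_p$ have empty intersection, so $|T_g\cap T_h|>k$ implies $g^{-1}h\in\Gamma_\varnothing=\{1\}$. This gives (2) and shows that the $T_g$ are distinct. Finally, the face of $T_g$ with set of positions $B$ lies in $T_{ge}$ for each of the $M$ generators $e=(B,i)$.
\end{proof}

For a face $B$ of a chamber $T$, let $x(T,B)\in T\setminus B$ be the vertex of $T$ at position $p(B)$, where we identify $B$ with its set of positions.

Suppose $|V|\le L$. Every chamber contained in $V$ is a bag of every clique decomposition of $G[V]$. Distinct maximal cliques of $G[V]$ cannot lie in a common chamber, so
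\begin{equation}\label{eq:small}
\text{every adhesion of a clique tree of $G[V]$ has at most $k$ vertices.}
\end{equation}
If distinct chambers $T,T'\subseteq V$ share a face $B$, then by (T1) and \eqref{eq:small} all adhesions between them in a clique tree equal $B$. By (T2),
\begin{equation}\label{eq:face}
\text{$B$ separates $T$ from $T'$ in $G[V]$.}
\end{equation}

\section{Carrying a Short State along a Clique Tree}\label{sec:state}

For each nonempty clique $S$ with $|S|\le k$, fix a vertex $q\in S$ whose position has no arc to the position of any vertex of $S$. It exists because $P$ has no short cycles. Put $\sink(S)=\{q\}$, and $\sink(\varnothing)=\varnothing$.

\begin{definition}[States and Updates]
A \emph{state} is a pair $(Q,s)$, where $Q$ is a set of at most one vertex and $s\in\{0,\dots,k+1\}$. The \emph{initial state} is $(\varnothing,k+1)$. A clique $S$ \emph{holds} $(Q,s)$ if $Q\subseteq S$ and $s\le|S|$. For a clique with $|S|\le k$, define
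\[
\tau_S(Q,s)=
\begin{cases}
(Q,s)&\text{if $S$ holds $(Q,s)$,}\\
(\sink(S),|S|)&\text{otherwise.}
\end{cases}
\]
For $|S|>k$, let $\tau_S$ be the identity.
\end{definition}

The purpose of the integer $s$ is the second equality in the next lemma.

\begin{lemma}[Absorption]\label{lem:absorb}
If $S\subseteq S'$ are cliques, then $\tau_{S'}\circ\tau_S=\tau_S=\tau_S\circ\tau_{S'}$.
\end{lemma}

\begin{proof}
We may assume $|S'|\le k$. Every output of $\tau_S$ is held by $S$, and hence by $S'$. This proves the first equality, and also the second when $S=S'$. Let $S\subsetneq S'$. The second equality is clear on states held by $S'$. Any other state is not held by $S$, and neither is its image $(\sink(S'),|S'|)$. So $\tau_S$ sends both to $(\sink(S),|S|)$.
\end{proof}

Let $Z,T\subseteq V$ be chambers, where $|V|\le L$. In a clique decomposition of $G[V]$, let $S_1,\dots,S_r$ be the adhesions on a path from a bag $Z$ to a bag $T$. Define
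\[
\sigma_V(Z,T)=\tau_{S_r}\circ\dots\circ\tau_{S_1}(\varnothing,k+1).
\]

\begin{definition}[Faithful Subsets]
A set $V\subseteq W$ is \emph{faithful} in $W$ if, for every vertex set $S$ with $|S|\le k$, any two vertices of $V\setminus S$ that are connected in $G[W\setminus S]$ are also connected in $G[V\setminus S]$.
\end{definition}

\begin{lemma}[Invariance of the Final State]\label{lem:invariance}
The state $\sigma_V(Z,T)$ does not depend on the choice of decomposition or path. If $V$ is faithful in $W$ and $|W|\le L$, then $\sigma_V(Z,T)=\sigma_W(Z,T)$.
\end{lemma}

\begin{proof}
If $Z=T$, all adhesions on the path have $m>k$ vertices, so the result is the initial state. Assume $Z\ne T$. By (T2) and (T3), a set separates $Z$ from $T$ exactly when it contains some $S_i$. The inclusion-minimal separators are therefore the inclusion-minimal terms of the sequence. Applying this to a clique tree shows that they have at most $k$ vertices.

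Suppose $S_i\subseteq S_l$ with $i\ne l$, and let $S_j$ be the term next to $S_i$ in the direction of $S_l$. By (T1), $S_i\subseteq S_j$. Deleting $S_j$ preserves the composition, by Lemma~\ref{lem:absorb}. It also preserves the family of minimal terms and the intersection property in (T1). Repeating this leaves a subsequence that lists each minimal separator exactly once and contains nothing else.

The order of this list is determined by the graph. Indeed, let $S_i$ and $S_j$ be two of its terms, with $i<j$. Then $S_i$ separates $Z$ from $S_j$, by (T2). On the other hand, $S_j$ does not separate $Z$ from $S_i$. If it did, (T3) would give $S_l\subseteq S_j$ for some $l\le i$. Minimality would give $S_l=S_j$, and (T1) would give $S_j\subseteq S_i$, a contradiction. This proves the first assertion.

Now let $V$ be faithful in $W$. For $A,A'\subseteq V$ and $|S|\le k$, the set $S$ separates $A$ from $A'$ in $G[W]$ exactly when $S\cap V$ separates them in $G[V]$. Hence the two graphs have the same minimal separators of $Z$ from $T$, in the same order.
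\end{proof}

For a face $B$ of $T$, define
\[
a_V(Z,T,B)=
\begin{cases}
0&\text{if $B$ holds $\sigma_V(Z,T)$,}\\
1&\text{otherwise.}
\end{cases}
\]
We think of $Z$ as a concept and of $(T,B)$ as a point. The next lemma shows that a single vertex of $Z$ can force either value.

\begin{lemma}[Forced Values]\label{lem:forced}
Let $Z,T\subseteq V$ be chambers, where $|V|+m\le L$, and let $B$ be a face of $T$.
\begin{enumerate}
\item If $x(T,B)\in Z$, then $a_V(Z,T,B)=1$.
\item If $T'\ne T$ is a chamber containing $B$, and $Z$ contains a vertex $x'\in T'\setminus B$, then $a_V(Z,T,B)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_1,\dots,S_r$ be the adhesions from $Z$ to $T$ in a clique tree of $G[V]$.

(1) If $Z=T$, the final state is the initial state, which $B$ does not hold. Otherwise, by \eqref{eq:small}, the final state is $(\sink(S_i),|S_i|)$ for some $i$. By (T1), $S_i$ contains $x(T,B)$. The position of every vertex of $B$ has an arc to the position of $x(T,B)$, so the vertex in $\sink(S_i)$ is not in $B$.

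(2) Since $T\cap T'=B$, we have $Z\ne T$. A path from $Z$ to $T$ in $G[V]$ that avoids $B$ would connect $x'$ to $T$ while avoiding $B$. This contradicts \eqref{eq:face} for $V\cup T'$. So $B$ separates $Z$ from $T$, and $S_i\subseteq B$ for some $i$. As $S_i\subseteq T$, all later adhesions contain $S_i$. The state after the $i$th update therefore never changes again. It is held by $S_i$, and hence by $B$.
\end{proof}

\begin{lemma}[Few Patterns]\label{lem:patterns}
Let $T_1,\dots,T_n\subseteq V$ be chambers, not necessarily distinct, where $|V|\le L$, and let $B_j$ be a face of $T_j$. There is a nonempty set $\Pi\subseteq\{0,1\}^n$ with $|\Pi|\le(5nk)^4$ such that
\[
\bigl(a_W(Z,T_j,B_j)\bigr)_{j=1}^n\in\Pi
\]
for every $W$ with $|W|\le L$ in which $V$ is faithful, and every chamber $Z\subseteq W$.
\end{lemma}

\begin{proof}
Fix a clique tree $\cT$ of $G[V]$. We first extend it to a clique decomposition of $G[W]$. Let $J$ be a component of $G[W\setminus V]$, and let $A_J$ be its set of neighbors in $V$. We claim that $A_J$ is a clique. If $u,v\in A_J$ are distinct and nonadjacent, their subtrees in $\cT$ are disjoint. The adhesion $S$ of an edge between these subtrees contains neither vertex, separates them in $G[V]$, and has at most $k$ vertices. But $u$ and $v$ are connected through $J$ in $G[W\setminus S]$, contrary to faithfulness.

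For each $J$, take a clique tree of $G[J\cup A_J]$, and join a bag of it containing $A_J$ to a bag of $\cT$ containing $A_J$. The result is a clique decomposition of $G[W]$. By Lemma~\ref{lem:invariance}, we may use it to compute each $\sigma_W(Z,T_j)$.

Let $\cT_0$ be the smallest subtree of $\cT$ containing the bags $T_1,\dots,T_n$. Mark these bags and all nodes of degree at least three in $\cT_0$. There are at most $2n$ marked nodes, and they divide $\cT_0$ into at most $2n$ segments. Let $R$ be the union of the faces $B_j$ and the adhesions of the edges of $\cT_0$ incident to marked nodes. Then $|R|\le5nk$. The \emph{type} of a state $(Q,s)$ is the state itself if $Q\subseteq R$, and one extra symbol otherwise. There are at most $(5nk+1)(k+2)+1\le12nk^2$ types. None of these objects depends on $W$ or $Z$.

Suppose that the path from $Z$ to $T_j$ passes through a marked node $u$. Then $u$, $j$, and the type of the state on arrival at $u$ determine $a_W(Z,T_j,B_j)$. This is clear if $Q\subseteq R$. If $Q\not\subseteq R$, then either $u=T_j$ and the value is $1$, or the next adhesion does not hold the state and replaces it by a fixed one.

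All the paths from the bag $Z$ to the bags $T_j$ first meet $\cT_0$ at the same node. If it is marked, this node and one type determine the whole vector. Otherwise it is interior to a segment. Each path then leaves through an end of the segment that depends only on $j$, so the segment and two types determine the vector. In total there are at most $4n(12nk^2)^2\le(5nk)^4$ vectors.
\end{proof}

\section{Random Local Closures}\label{sec:closure}

To define a function class, we must compute the value of $Z$ at $(T,B)$ in a set that depends only on $Z$ and $T$. To apply Lemma~\ref{lem:patterns}, we need $n$ such values to be computed in one common set $W$. A random closure operation meets both requirements with high probability.

\begin{definition}[Closure]\label{def:closure}
Let $N=(N_0,\dots,N_k)$ be positive integers, and let $A$ be a vertex set. Put $A_0=A$. For $s=0,\dots,k$, a \emph{request at stage $s$} is a triple $(S,u,v)$ such that $S\subseteq A_s$, $|S|=s$, and $u,v\in A_s\setminus S$ are both adjacent to every vertex of $S$. Its \emph{length} is the distance from $u$ to $v$ in $G-S$, possibly infinite. Obtain $A_{s+1}$ from $A_s$ by adding, for each request of length at most $N_s$, the vertices of one shortest such path, chosen by a fixed rule. Set $\cl_N(A)=A_{k+1}$.
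\end{definition}

\begin{lemma}[Random Closures Are Faithful]\label{lem:closure}
For all positive integers $t,a$ and every $\delta\in(0,1)$, there are a finitely supported distribution on $N$ and an integer $L_0$, depending only on $k,t,a,\delta$, with the following property. Let $G$ be any $L_0$-chordal graph, and let $A^1,A^2,\dots$ be at most $t$ vertex sets, each of size at most $a$. Then $W=\bigcup_i\cl_N(A^i)$ always has at most $L_0$ vertices. With probability at least $1-\delta$, every $\cl_N(A^i)$ is faithful in $W$.
\end{lemma}

\noindent\textbf{Proof sketch.}
By chordality, a vertex added at stage $j$ has at least $j$ neighbors that were present before that stage. So, after deleting $s$ vertices, everything added after stage $s$ remains close to the earlier vertices. Distances in $G[W\setminus S]$, for $|S|=s$, are therefore infinite or at most $C_sN_s$, where $C_s$ does not depend on $N_s,\dots,N_k$. A random choice of $N_s$ makes it unlikely that any request has length in $(N_s,C_sN_s]$. Then every request that could be met inside $W$ has already been met. The full proof is in Appendix~\ref{app:closure}.

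\section{The Class: Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Construction}

Set
\[
\delta=\frac{\gamma_0}4,\qquad
n_0=\left\lfloor\frac{64}{\gamma_0^2}\ln\frac{320k}{\gamma_0^2}\right\rfloor+1,\qquad
M=\binom mk(2k+1)^k2^{b+1}+1.
\]
Apply Lemma~\ref{lem:closure} with $t=n_0+1$, $a=(n_0+1)m$, and this $\delta$, to obtain a distribution on $N$ and an integer $L_0$. Then take the graph $G$ of Lemma~\ref{lem:graph} with $L=L_0+3m$. For chambers $Z,T$ and a face $B$ of $T$, define
\[
\varphi_Z(T,B)=\mathbb E_N\,a_{\cl_N(Z\cup T)}(Z,T,B).
\]

An ordered pair of vertices $e=(x,x')$ is a \emph{conflict} if there are distinct chambers $T,T'$ with a common face $B$ such that $x=x(T,B)$ and $x'\in T'\setminus B$. For each conflict fix one such choice $T_e,T'_e,B_e$. Lemma~\ref{lem:forced} holds for every $N$, so
\begin{equation}\label{eq:forced}
x\in Z\ \Longrightarrow\ \varphi_Z(T_e,B_e)=1,
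\qquad
x'\in Z\ \Longrightarrow\ \varphi_Z(T_e,B_e)=0.
\end{equation}
In particular, no chamber contains both vertices of a conflict.

For each vertex $v$ of $G$ we choose two centers $c_v^+,c_v^-\in\mathbb R^D$, where $D$ is twice the number of vertices. We require $\|c_x^+-c_{x'}^-\|=2$ for each conflict $(x,x')$, and distance greater than $2$ for every other pair of distinct centers. To achieve this, let $\Lambda$ be the adjacency matrix of the graph of pairs that should be at distance $2$. For small $\eta>0$, the matrix $\frac2{1-\eta}(I+\eta\Lambda)$ is positive definite. Take vectors with this Gram matrix. Their squared distances are $4$ and $4/(1-\eta)$, respectively.

The closed unit balls around the centers are disjoint, except that the two balls of a conflict $e$ touch at one \emph{contact point} $w_e$. No third ball contains $w_e$, since its center would have to be opposite both centers across $w_e$.

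For each chamber $Z$ define $f_Z:\mathbb R^D\to[0,1]$ as follows.
\begin{itemize}
\item If $w$ is not a contact point, $f_Z(w)=1$ when $w$ lies in the unit ball around some $c_v^+$, and $f_Z(w)=0$ otherwise. This does not depend on $Z$.
\item For a conflict $e=(x,x')$, put $f_Z(w_e)=1$ if $x\in Z$, and $f_Z(w_e)=0$ if $x'\in Z$.
\item For the remaining chambers $Z$, choose $f_Z(w_e)\in(0,1)$ within $\delta$ of $\varphi_Z(T_e,B_e)$, using distinct values for distinct $Z$.
\end{itemize}
Let $\cF=\{f_Z:Z\text{ is a chamber}\}$. By \eqref{eq:forced}, for all $Z$ and $e$,
\begin{equation}\label{eq:close}
|f_Z(w_e)-\varphi_Z(T_e,B_e)|\le\delta.
\end{equation}

\subsection{The Fat-Shattering Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\gamma\in[\gamma_0,1/2]$. Only contact points can be shattered. Suppose that $w_{e_1},\dots,w_{e_n}$ are $\gamma$-shattered, with $1\le n\le n_0$, and write $T_j=T_{e_j}$ and $B_j=B_{e_j}$. For each $N$, let $\Pi_N$ be the set given by Lemma~\ref{lem:patterns} for $V=\cl_N(T_1\cup\dots\cup T_n)$.

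Fix a chamber $Z$, and apply Lemma~\ref{lem:closure} to the sets
\[
T_1\cup\dots\cup T_n,\quad Z\cup T_1,\ \dots,\ Z\cup T_n.
\]
With probability at least $1-\delta$, all their closures are faithful in their union $W$. In that event, Lemmas~\ref{lem:invariance} and~\ref{lem:patterns} give
\[
\bigl(a_{\cl_N(Z\cup T_j)}(Z,T_j,B_j)\bigr)_{j}
=\bigl(a_W(Z,T_j,B_j)\bigr)_{j}\in\Pi_N.
\]
The exceptional event may depend on $Z$, but $\Pi_N$ does not. The inner products of a sign vector with two binary vectors differ by at most $n$. Together with \eqref{eq:close}, this gives, for every $Z$ and every $\xi\in\{-1,1\}^n$,
\[
\sum_{j=1}^n\xi_jf_Z(w_{e_j})\le\mathbb E_N\max_{\pi\in\Pi_N}\langle\xi,\pi\rangle+2\delta n.
\]

Maximize over $Z$, and then average over a uniform $\xi$. By shattering, the left side becomes at least $\gamma n$. Massart's finite class inequality \citep{Mas00} states that $\mathbb E_\xi\max_{\pi\in\Pi}\langle\xi,\pi\rangle\le\sqrt{2n\ln|\Pi|}$ for nonempty $\Pi\subseteq\{0,1\}^n$. Since $2\delta\le\gamma/2$, we obtain
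\[
\frac{\gamma n}2\le\sqrt{8n\ln(5nk)},
\qquad\text{that is,}\qquad
n\le\lambda\ln(5nk)\quad\text{with }\lambda=\frac{32}{\gamma^2}.
\]
Using $\ln n\le n/(2\lambda)+\ln(2\lambda)$, we conclude that
\[
n\le2\lambda\ln(10k\lambda)=\frac{64}{\gamma^2}\ln\frac{320k}{\gamma^2}<n_0.
\]
In particular, no set of size $n_0$ is shattered, so the bound holds for all shattered sets.
\end{proof}

\subsection{Non-Robust Compression to One Example}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
All functions in $\cF$ agree away from the contact points, and the reconstruction always uses these common values. Consider a sample labeled by $f_Z$.

\textbf{Compression:} If the sample has no contact point, retain nothing. If some contact point has a label in $(0,1)$, retain that example. Otherwise every contact point $w_e$ in the sample has label $0$ or $1$. Put $T(e)=T_e$ if the label is $1$, and $T(e)=T'_e$ if it is $0$. Retain an example that maximizes $|T(e)\cap Z|$.

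\textbf{Reconstruction:} If nothing was retained, output any member of $\cF$. A contact point with a label in $(0,1)$ identifies $Z$, and we output $f_Z$. In the last case, the retained example determines its chamber $T^*=T(e)$. For each conflict $e=(x,x')$, predict $1$ at $w_e$ exactly when some vertex of $T^*\setminus B_e$ is equal or adjacent to $x$. Otherwise predict $0$.

Only the last case needs verification. Let $w_e$ be in the sample, with $e=(x,x')$, and let $v$ be whichever of $x,x'$ belongs to $Z$. Then $v\in T(e)\setminus B_e$. If $T^*\cap Z\subseteq B_e$, then $T(e)\cap Z$ contains both $T^*\cap Z$ and the further vertex $v$, contrary to maximality. So there is $q\in(T^*\cap Z)\setminus B_e$, and $q$ is equal or adjacent to $v$.

If $v=x$, the prediction is therefore $1$, as required. If $v=x'$, a prediction of $1$ would give a walk from $x$ through $T^*\setminus B_e$ to $x'$ that avoids $B_e$. This contradicts \eqref{eq:face} for $T_e\cup T'_e\cup T^*$. So the prediction is $0$, as required.
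\end{proof}

\subsection{The Lower Bound for Robust Compression}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
For each chamber $Z$, consider the sample
\[
S_Z=\{(c_v^+,1),(c_v^-,0):v\in Z\},
\]
listed in any order. For $v\in Z$, the function $f_Z$ equals $1$ on the entire unit ball around $c_v^+$ and $0$ on the entire unit ball around $c_v^-$. Thus $S_Z$ is robustly realizable.

Suppose that an $\epsilon$-approximate robust scheme, with $\epsilon<1/2$, uses at most $k$ examples and at most $b$ bits. For each $Z$ choose a face $B_Z\subseteq Z$ containing the vertices of all examples retained from $S_Z$. We claim that the map $Z\mapsto(B_Z,\kappa(S_Z))$ is injective. Suppose that distinct chambers $Z,Z'$ have the same face $B$ and the same message, and let $h$ be the common reconstruction. Take $x=x(Z,B)$ and any $x'\in Z'\setminus B$. Then $e=(x,x')$ is a conflict. Its contact point lies in the ball around $c_x^+$, which occurs in $S_Z$, and in the ball around $c_{x'}^-$, which occurs in $S_{Z'}$. Hence $1-\epsilon\le h(w_e)\le\epsilon$, which is impossible.

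A face supports $2k$ examples. It therefore accounts for at most $(2k+1)^k2^{b+1}$ messages, even if order and repetitions are used. Let $n_{\mathrm{ch}}$ and $n_{\mathrm f}$ be the numbers of chambers and faces. Each face lies in at least $M$ chambers, so $Mn_{\mathrm f}\le\binom mkn_{\mathrm{ch}}$. By injectivity and the choice of $M$,
\[
n_{\mathrm{ch}}\le(2k+1)^k2^{b+1}n_{\mathrm f}
\le\frac{(2k+1)^k2^{b+1}\binom mk}{M}\,n_{\mathrm{ch}}<n_{\mathrm{ch}},
\]
a contradiction.
\end{proof}

Parts (2) and (3) differ because a contact point names an entire chamber, while a center names a single vertex. The robust scheme must be correct on the contact points but can retain only centers. Whether a similar lower bound holds without this asymmetry remains open.

\begin{openproblem}
Is there a constant $c>0$ such that every $\cF\subseteq[0,1]^{\cX}$ has a non-robust $\epsilon$-approximate scheme of size polynomial in $\fat_{c\epsilon}(\cF)$ and $1/\epsilon$?
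\end{openproblem}

\appendix

\section{Random Closures Are Faithful: Proof of Lemma~\ref{lem:closure}}\label{app:closure}

We begin with a standard property of chordal graphs.

\begin{lemma}[Vertices Adjacent to a Whole Separator]\label{lem:complete}
Let $H$ be chordal. Let $S$ be inclusion-minimal among the sets that avoid the vertices $u,v$ and separate them. Then the components of $u$ and of $v$ in $H-S$ each contain a vertex adjacent to all of $S$.
\end{lemma}

\begin{proof}
In a clique tree, take a shortest path $K_0,\dots,K_r$ from a bag containing $u$ to a bag containing $v$. Its adhesions avoid $u,v$ and separate them. By (T3), some adhesion is contained in $S$, and by minimality every such adhesion equals $S$. Let $S_i$ be the first one. The bag $K_{i-1}$ strictly contains $S$, since $K_{i-1}$ and $K_i$ are distinct maximal cliques. Any vertex of $K_{i-1}\setminus S$ is adjacent to all of $S$, and it lies in the component of $u$ by (T3). The argument for $v$ is symmetric.
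\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
\textbf{The distribution.} Put $a_0=a$, and for $s=0,\dots,k$ define
\[
R_s=t\,a_s^{s+2},\qquad
C_s=(2k+1)R_s,\qquad
I_s=\left\lceil\frac{(k+1)R_s}{\delta}\right\rceil,\qquad
a_{s+1}=a_s^{s+2}C_s^{I_s}.
\]
Choose the $N_s$ independently, with $N_s$ uniform on $\{C_s,C_s^2,\dots,C_s^{I_s}\}$. Let $L_0=t\,a_{k+1}$.

Write $A^i_s$ for the stages of the closure of $A^i$, and let $W_s=\bigcup_iA^i_s$, so that $W=W_{k+1}$. If $|A^i_s|\le a_s$, there are at most $a_s^{s+2}$ requests for this closure at stage $s$, and each adds at most $N_s-1$ vertices. Thus $|A^i_{s+1}|\le a_s^{s+2}N_s\le a_{s+1}$. By induction, there are at most $R_s$ requests in total at stage $s$, and
\begin{equation}\label{eq:sizes}
|W_{s+1}|\le R_sN_s,\qquad |W|\le L_0.
\end{equation}
In particular, $G[W]$ is chordal.

Call $N$ \emph{good} if, for every $s$, no request at stage $s$ of any of these closures has length in $(N_s,C_sN_s]$. The requests at stage $s$ are determined by $N_0,\dots,N_{s-1}$. The $I_s$ possible intervals are disjoint, so each request excludes at most one value of $N_s$. Hence $N$ is good with probability at least $1-\sum_sR_s/I_s\ge1-\delta$. Fix a good $N$.

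\medskip\noindent\textbf{Added vertices have many earlier neighbors.}
Every vertex of the path added for a request $(S,u,v)$ is adjacent to all of $S$. Indeed, the path is induced, being shortest in $G-S$, and each $q\in S$ is adjacent to both its ends. A maximal run of path vertices not adjacent to $q$, together with the two path vertices next to the run and $q$ itself, would be an induced cycle of length at least four in $G[W]$. Consequently, each vertex of $W_{j+1}\setminus W_j$ has at least $j$ neighbors in $W_j$.

\medskip\noindent\textbf{Distances after deleting $s$ vertices.}
Let $|S|=s\le k$. For $j\ge s+1$, each vertex of $W_{j+1}\setminus W_j$ has a neighbor in $W_j\setminus S$. So every vertex of $G[W\setminus S]$ is within distance $k$ of $W_{s+1}\setminus S$ in that graph. Along a shortest path in $G[W\setminus S]$, vertices spaced $2k+1$ apart cannot be within distance $k$ of the same vertex. By \eqref{eq:sizes},
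\begin{equation}\label{eq:diameter}
\text{every finite distance in $G[W\setminus S]$ is at most }(2k+1)|W_{s+1}|\le C_sN_s.
\end{equation}

\medskip\noindent\textbf{Faithfulness.}
Fix $i$ and write $A_s=A^i_s$. We prove the following by induction on $s=0,\dots,k$:
\begin{quote}
$(*_s)$ If $|S|\le s$, any two vertices $u,v\in A_{s+1}\setminus S$ that are connected in $G[W\setminus S]$ are connected in $G[A_{s+1}\setminus S]$.
\end{quote}
The statement $(*_k)$ says that $\cl_N(A^i)$ is faithful in $W$.

First, every $w\in A_{s+1}\setminus(A_s\cup S)$ is connected in $G[A_{s+1}\setminus S]$ to a vertex of $A_s\setminus S$. To see this, let $(S',u',v')$ be a request whose path contains $w$. If $S'\not\subseteq S$, then $w$ has a neighbor in $S'\setminus S$. Otherwise $S'=S$, since $|S'|=s\ge|S|$, and the path from $w$ to $u'$ avoids $S$. We may therefore assume that $u,v\in A_s\setminus S$.

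If $u$ and $v$ are connected in $G[A_s\setminus S]$, we are done. Otherwise choose a minimal $S'\subseteq S\cap A_s$ that separates them in $G[A_s]$. They are connected in $G[W\setminus S']$, so $|S'|<s$ would contradict $(*_{s-1})$. (For $s=0$ this case cannot occur.) Thus $S'=S\subseteq A_s$ and $|S|=s$.

By Lemma~\ref{lem:complete}, the components of $u$ and $v$ in $G[A_s\setminus S]$ contain vertices $u'$ and $v'$ adjacent to all of $S$. Then $(S,u',v')$ is a request at stage $s$. Its endpoints are connected in $G[W\setminus S]$, so its length is at most $C_sN_s$ by \eqref{eq:diameter}. Since $N$ is good, its length is at most $N_s$. Hence $A_{s+1}$ contains a path from $u'$ to $v'$ that avoids $S$, which proves $(*_s)$.
\end{proof}

\end{document}
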